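# Optimal-Order Trade-off Between Error and Breakpoints per Period for First-Order Loss Functions of Sums of Independent Bounded Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order loss function becomes piecewise linear when its random variable is replaced by a discrete one. Takazawa (2023) showed that, on an interval of width $W$, conditional expectations achieve error $O(W/n^2)$ with $n$ breakpoints, and suggested using them as scenarios. In a multi-period model, however, the scenarios of different periods are added, and their errors may accumulate.

This study determines the trade-off for sums of independent variables, each confined to an interval of width $W$. With $n\ge4$ breakpoints per period, the best conditional-expectation approximations have worst-case error $\Theta(\sqrt T\,W/n^2)$ over $T$ periods. We construct an approximation with error $O\big(Wn^{-2}\min\{1,W/\sigma\}\big)$, where $\sigma$ is the standard deviation of the sum. It treats each distribution separately, without knowledge of the horizon, and requires no smoothness. An example with non-identical distributions shows that this order is optimal among such methods when $\sigma$ is at least of order $W$. For unbounded variables, a moment condition of order greater than four gives the same rate in $n$ with slower decay in $\sigma$.

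## 1. Introduction

Many stochastic optimization models contain the first-order loss function of a cumulative quantity. Up to sign and an affine term, this function is

$$f_{S_T}(s)=\mathbb E[\min(s,S_T)],\qquad S_T=X_1+\dots+X_T .$$

For example, if $X_t$ is the demand in period $t$, then $f_{S_T}(s)$ is the expected quantity sold from a stock $s$ over $T$ periods. It also determines the expected shortage and leftover stock.

A scenario-based model replaces each $X_t$ by a variable $\tilde X_t$ with at most $n$ values. These values are the breakpoints of $f_{\tilde X_t}$. For one period, Takazawa (2023) proved that $\sqrt{W/\epsilon}+1$ breakpoints suffice for error $\epsilon$ on an interval of width $W$. The bound can be evaluated before the distribution is known.

This study asks how far such a guarantee extends to $S_T$. Adding the one-period errors gives $O(TW/n^2)$. We show that the error of conditional expectations must grow with $T$ in the worst case, whereas a different construction has a bound that improves as variance accumulates.

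Specifically, suppose that the $X_t$ are independent and that each takes values in an interval of width $W$. Let $\sigma^2=\operatorname{Var}S_T$ and $n\ge4$. We obtain the following results.

1. With the best interval partitions, conditional expectations have worst-case error $\Theta(\sqrt T\,W/n^2)$. The lower bound holds already for uniform demand (Theorems 3.4 and 5.1).

2. There is an algorithm that sees one distribution at a time and guarantees, for all $T$ simultaneously,
$$\sup_s|f_{\tilde S_T}(s)-f_{S_T}(s)|\le C\,\frac{W}{n^2}\min\Big\{1,\frac W\sigma\Big\},$$
where $\tilde S_T=\tilde X_1+\dots+\tilde X_T$ and $C$ is an absolute constant (Theorem 4.1). Theorem 4.4 gives a version with slower decay in $\sigma$ for unbounded variables, under a moment condition of order greater than four.

3. When $\sigma$ is at least of order $W$, no method that treats the distributions separately has a smaller order of worst-case error (Theorem 5.3).

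For identically distributed demand, the algorithm also approximates the loss function of the shortfall in a capacitated inventory system within $O(W/n^2)$, uniformly in the capacity and the horizon (Corollary 6.1).

Related work falls into two groups, according to whether it preserves only the mean or also higher moments.

In the first group, Rossi et al. (2014) linearized the normal loss function using conditional expectations. Rossi, Kilic and Tarim (2015) applied this approach to lot sizing, linearizing each cumulative demand directly. Takazawa (2023), the starting point of our study, obtained the distribution-free trade-off and interpreted it as a guarantee for scenario generation. That guarantee concerns a single variable.

In the second group, Miller and Rice (1983) observed that conditional means understate variance and proposed Gaussian quadrature instead. Gerber (1982) matched local moments on an equally spaced grid to compute stop-loss premiums. Dhaene and Sundt (1997) gave error bounds for convolutions of approximate distributions. We also match moments locally. The difficulty is where to do so, since two natural choices of cells fail (Section 6.1).

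Closest to our decay in $\sigma$ is the skewness-corrected normal approximation of El Karoui and Jiao (2009). For a fixed distribution of the summands, it gives error $O(T^{-1/2})$ for the loss function. Thus decay from three matched moments is a known effect, as is the one-period rate $n^{-2}$. To our knowledge, their product has not been obtained before uniformly over distributions.

Our proof borrows three general ideas. Splitting summands into mixtures and using one component for smoothing goes back to Kolmogorov (1956). The link between characteristic functions and concentration is due to Esseen (1966). Allocating a budget geometrically over scales follows Maiorov (1975).

Finally, scenario trees for general multistage problems are often assessed by the nested distance; see Pflug and Pichler (2026). That criterion covers a much wider class of objectives than the one considered here.

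## 2. Research Setting and Outline

### 2.1. Scope and Setting

> **Input:** independent variables $X_1,X_2,\dots$, each with values in a given closed interval of width $W$, and an integer $n$.
>
> **Task:** construct independent variables $\tilde X_1,\tilde X_2,\dots$, each with at most $n$ values.
>
> **Evaluation:** the errors $e_T=\sup_{s\in\mathbb R}|f_{\tilde S_T}(s)-f_{S_T}(s)|$ for $T\ge1$.

Two points deserve comment.

1. **Available information.** A *rule* constructs $\tilde X_t$ from $n$, the distribution of $X_t$ and its interval. It uses neither $T$ nor the other distributions. Our upper bounds are attained by rules.

2. **What is counted.** The number $n$ counts breakpoints per period, which is the branching factor of the scenario tree. The function $f_{\tilde S_T}$ may have many more breakpoints.

### 2.2. Structure of the Paper

Section 3 develops error estimates for sums. Section 4 presents the algorithm and its guarantees, and Section 5 gives the lower bounds. Section 6 contains two examples and the inventory application. Section 7 concludes.

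### 2.3. Notation and Assumptions

All variables are integrable, and variables that are added together are independent. For a finite measure $\alpha$, let $\|\alpha\|$ denote its mass and put

$$f_\alpha(s)=\int\min(s,x)\,\alpha(dx),\qquad d(\alpha,\beta)=\sup_s|f_\alpha(s)-f_\beta(s)|.$$

We use the same notation for random variables. The distance between two mixtures with the same weights is at most the average distance between their components. The concentration function of $Z$ is

$$Q(Z,\ell)=\sup_xP(x\le Z\le x+\ell).$$

It does not increase when an independent variable is added to $Z$.

We call $X$ *$\ell$-regular* if $\mathbb E(X-\mathbb EX)^4\le\ell^2\operatorname{Var}X<\infty$. By the Cauchy–Schwarz inequality, this implies

$$\operatorname{Var}X\le\ell^2,\qquad \mathbb E|X-\mathbb EX|^3\le\ell\operatorname{Var}X.$$

Every variable confined to an interval of width $\ell$ is $\ell$-regular.

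For a measure $\alpha$ with finite fourth moment, $G\alpha$ denotes its two-point Gaussian quadrature. If $\alpha$ is carried by at most two points, then $G\alpha=\alpha$. Otherwise $G\alpha$ has positive weights at the zeros of the monic quadratic orthogonal polynomial $P_2$ of $\alpha$. These zeros lie in the interior of the convex hull of the support, and $G\alpha$ and $\alpha$ have the same moments of orders $0,1,2,3$ (Szegő, 1975, Chapter III).

For every $c$, the polynomial $(x-c)^4-P_2(x)^2$ has degree at most three. Hence $G$ does not increase $\int(x-c)^4$. In particular, applying $G$ to any part of a distribution preserves $\ell$-regularity.

## 3. Analysis of Approximation Error

### 3.1. Basic Estimates

We begin with the error of a single breakpoint. The bound $p\ell/4$ below is Theorem 3.6 of Takazawa (2023).

**Lemma 3.1.** Let $\alpha$ have mass $p>0$, and let $\alpha/p$ have mean $m$ and variance $v$. Then $\Delta(s)=p\min(s,m)-f_\alpha(s)$ satisfies

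$$0\le\Delta(s)\le\Delta(m)\le \frac{p\sqrt v}2,\qquad\int\Delta(s)\,ds=\frac{pv}2 .$$

If $\alpha$ is carried by an interval of width $\ell$, then $\Delta\le p\ell/4$, and $\Delta$ vanishes outside the interior of that interval.

*Proof.* We have $\Delta(s)=\int(s-x)_+\,d\alpha$ for $s\le m$, and $\Delta(s)=\int(x-s)_+\,d\alpha$ for $s\ge m$. These formulas give the sign, the support and the integral. They also show that the maximum is $\frac12\int|x-m|\,d\alpha\le p\sqrt v/2$. Finally, $v\le\ell^2/4$ on an interval of width $\ell$. ∎

Consequently, two measures with the same $p$, $m$ and $v$ are at distance at most $p\sqrt v/2$.

**Lemma 3.2.** We have $d(U+Z,V+Z)\le d(U,V)$. If $f_V-f_U$ vanishes outside an interval of width $R$, then

$$d(U+Z,V+Z)\le d(U,V)\,Q(Z,R).$$

*Proof.* Both claims follow from $f_{V+Z}(s)-f_{U+Z}(s)=\mathbb E[(f_V-f_U)(s-Z)]$. ∎

Replacing the summands one at a time gives

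$$f_{\tilde S_T}(s)-f_{S_T}(s)=\sum_{t=1}^T\mathbb E[D_t(s-H_t)],\tag{1}$$

where $D_t=f_{\tilde X_t}-f_{X_t}$ and $H_t=\sum_{i<t}\tilde X_i+\sum_{t<i\le T}X_i$.

**Lemma 3.3.** Let $Z$ be a sum of $W$-regular variables, with standard deviation $\sigma_Z>0$. Then $Q(Z,2R)\le2R/\sigma_Z$ for $R\ge W$.

*Proof.* For $Z=\sum Y_t$, the Berry–Esseen theorem bounds the uniform distance between the distribution function of $Z$ and its normal approximation by $0.56\sum\mathbb E|Y_t-\mathbb EY_t|^3/\sigma_Z^3$ (Shevtsova, 2010). This is at most $0.56W/\sigma_Z$. Hence

$$Q(Z,2R)\le\frac{2R}{\sqrt{2\pi}\,\sigma_Z}+\frac{1.12W}{\sigma_Z}\le\frac{2R}{\sigma_Z}.\qquad∎$$

### 3.2. Error of Conditional Expectations

In this subsection, $\tilde X_t$ is the conditional expectation of $X_t$ given its cell in an interval partition. Put $\sigma_t^2=\operatorname{Var}X_t$ and $m=\lfloor n/4\rfloor\ge1$. By Lemma A.1 in the appendix, some partition into at most $n$ intervals satisfies

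$$d(X_t,\tilde X_t)\le\pi\sigma_t/m^2.\tag{2}$$

**Theorem 3.4.** If each $X_t$ takes values in an interval of width $W$ and the partitions satisfy (2), then

$$e_T\le4\pi\sqrt T\,W/m^2.$$

*Proof.* Put $\kappa=\pi\sqrt T\,W/m^2$. Since $\sum\sigma_t\le\sqrt T\sigma$, we have

$$\mathcal E:=\sum_td(X_t,\tilde X_t)\le\kappa\sigma/W.$$

If $\sigma\le W$, then $e_T\le\mathcal E\le\kappa$. If $\sigma\le8\kappa$, then Jensen's inequality gives $f_{S_T}(s)\le f_{\tilde S_T}(s)\le\min(s,\mathbb ES_T)$. Lemma 3.1 then gives $e_T\le\sigma/2\le4\kappa$.

Now suppose that $\sigma>\max\{W,8\kappa\}$. By Lemma 3.1, the total loss of variance is

$$2\sum_t\int D_t\le2W\mathcal E\le\sigma^2/4 .$$

Omitting one summand loses at most another $W^2/4\le\sigma^2/4$. Thus $\operatorname{Var}H_t\ge\sigma^2/2$. By (1) and Lemma 3.3,

$$e_T\le\mathcal E\cdot2\sqrt2\,W/\sigma\le4\kappa.\qquad∎$$

### 3.3. Error with Three Matched Moments

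When three moments are preserved, the number of summands disappears from the estimate.

**Lemma 3.5.** For each $t\le T$, let $Y_t$ and $Y_t'$ be $\ell$-regular with the same first three moments. Then, for any $U_1$ and $U_2$,

$$d\Big(\sum_tY_t+U_1+U_2,\ \sum_tY'_t+U_1+U_2\Big)\le\frac92\,\ell\sqrt{Q(U_1,\ell)\,Q(U_2,\ell)}.$$

*Proof.* We may center $Y_t$ and $Y'_t$. Let $\varphi_t,\varphi'_t$ be their characteristic functions, let $v_t$ be their common variance, and put $V=\sum v_t$.

Apply $\cos x\le1-x^2/2+x^4/24$ to the difference of two independent copies of $Y_t$. For $\ell^2u^2\le2$, this gives

$$|\varphi_t(u)|^2\le1-v_tu^2+\frac{u^4}{24}\big(2\mathbb EY_t^4+6v_t^2\big)\le1-\frac{v_tu^2}3 .$$

Hence $|\varphi_t(u)|\le\exp(-v_tu^2/6)$, and the same holds for $\varphi_t'$. Taylor's theorem gives $|\varphi_t-\varphi'_t|\le\ell^2v_tu^4/12$. Telescoping the products and using $v_tu^2\le2$, we obtain

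$$\Big|\prod_t\varphi_t-\prod_t\varphi_t'\Big|\le\frac{\ell^2u^2}{12}\,Vu^2\exp\Big(\frac13-\frac{Vu^2}6\Big)\le\ell^2u^2 .$$

The left side never exceeds $2$. For all real $u$, it is therefore at most

$$\min\{2,\ell^2u^2\}\le\frac{3\ell^2u^2}{1+\ell^2u^2}.$$

Let $D$ be the difference of the two loss functions in the statement. It is continuous, and it is integrable by Lemma 3.1 and the identity in Lemma 3.2. Its distributional second derivative is, up to sign, the difference of the two distributions. Writing $\psi_i$ for the characteristic function of $U_i$, Fourier inversion gives

$$\sup|D|\le\frac{3\ell}2\int|\psi_1(u)\psi_2(u)|\,\frac{\ell\,du}{\pi(1+\ell^2u^2)}.\tag{3}$$

Let $U_i^*$ be an independent copy of $U_i$. Then

$$\int|\psi_i(u)|^2\frac{\ell\,du}{\pi(1+\ell^2u^2)}=\mathbb E\exp\Big(-\frac{|U_i-U_i^*|}{\ell}\Big).$$

Condition on $U_i^*$ and cover the line by consecutive intervals of width $\ell$, one of them centered at $U_i^*$. The expectation is then at most

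$$Q(U_i,\ell)\Big(1+2\sum_{j\ge0}\exp(-j-\tfrac12)\Big)\le3\,Q(U_i,\ell).$$

The Cauchy–Schwarz inequality in (3) completes the proof. ∎

The next lemma lets one part of a sum smooth the error made in another part.

**Lemma 3.6.** Let $X_t$ and $X'_t$ be $W$-regular with equal variances, whose sum over $t\le T$ is $\sigma^2$. Let $R\ge W$. Suppose that, for all $A\subseteq\{1,\dots,T\}$ and all $Z_1,Z_2$,

$$d\Big(\sum_{t\in A}X_t+Z_1+Z_2,\ \sum_{t\in A}X'_t+Z_1+Z_2\Big)\le\delta\max_iQ(Z_i,2R).$$

Then $d(\sum X_t,\sum X_t')\le\delta\min\{1,12R/\sigma\}$.

*Proof.* Taking $Z_1=Z_2=0$ gives the bound $\delta$.

Suppose that $\sigma>12R$. Assign the periods successively to three blocks, always choosing a block of least current variance. The final variances differ by at most $W^2$, so each is at least $\sigma^2/3-W^2\ge\sigma^2/4$. By Lemma 3.3, every block sum $Z$, primed or unprimed, satisfies $Q(Z,2R)\le4R/\sigma$.

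Now replace the blocks one at a time, using the other two as $Z_1$ and $Z_2$. Each replacement costs at most $4R\delta/\sigma$. ∎

## 4. Discretization Algorithm

Algorithm 1 works from a fine grid to a coarse one. Let $N=2^L$, where $L\ge0$ is an integer. For $0\le i\le L$, divide a closed interval of width $R$ into $N4^i$ equal *cells of level $i$*. The first cell is closed and the others are open on the left. Put

$$\ell_i=\frac R{N4^i},\qquad k_i=\frac N{2^i}.$$

> **Algorithm 1: Merge and Freeze**
>
> **Input:** a finite measure $\alpha$ on an interval of width $R$, and $N=2^L$.
>
> 1. Set the *active* measure to $\alpha$ and the *frozen* measure to zero.
> 2. For $i=L,L-1,\dots,0$:
>    - **Merge.** In each cell of level $i$, replace the active measure by its two-point Gaussian quadrature.
>    - **Freeze.** Select the $k_i$ cells of largest active mass, breaking ties from the left. Move their active measure to the frozen measure.
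> 3. **Return** the frozen measure.

At level $0$, all cells are selected. The output has the same moments of orders $0$ to $3$ as $\alpha$, and it has at most $2\sum k_i=4N-2$ atoms.

The algorithm compares masses only with each other, never with an error tolerance. As a result, each merge after the first affects only cells that are outweighed by a known number of frozen cells. If the horizon is long enough for a merged cell to matter, the frozen cells are also likely to occur, and they smooth the error.

**Theorem 4.1.** Let $X_1,X_2,\dots$ be independent, each with values in an interval of width $W$. Construct $\tilde X_t$ by Algorithm 1 with $R=W$. Then $\tilde X_t$ has at most $4N-2$ values and, for every $T$,

$$e_T\le\frac{100\,W}{N^2}\,\min\Big\{1,\ \frac{12W}\sigma,\ 8\Big(\frac\sigma W\Big)^{1/3}\Big\}.$$

Given $n\ge2$, the largest admissible $N$ exceeds $n/8$, which yields the bound in the introduction. Given $\epsilon\le W$, fewer than $80\sqrt{W/\epsilon}$ breakpoints per period ensure $e_T\le\epsilon$ for all $T$. The third term in the minimum is used only in Section 6.2.

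Section 4.1 analyzes one merge, and Section 4.2 proves the theorem. Section 4.3 treats unbounded distributions.

### 4.1. Error of One Merge

We allow the algorithm to act on only part of each distribution. Write the distribution of $X_t$ as $\lambda_t+\alpha_t$, where $\alpha_t$ is carried by an interval $J_t$ of width $R$. Run Algorithm 1 on $\alpha_t$ and leave $\lambda_t$ unchanged.

Let $X_t^{(i)}$ have the total distribution after the merge at level $i$. Put $X_t^{(L+1)}=X_t$ and $S^{(i)}=\sum_tX_t^{(i)}$. For $j\le L$, let $q_{t,j}$ be $k_j$ times the smallest of the $k_j$ masses frozen at level $j$. Put $q_{t,L+1}=\|\alpha_t\|$. In all cases, $q_{t,j}\le\|\alpha_t\|$.

**Proposition 4.2.** For any $Z_1,Z_2$, let $\theta=\max_iQ(Z_i,2R)$. Then, for $1\le j\le L+1$,

$$d\big(S^{(j)}+Z_1+Z_2,\ S^{(j-1)}+Z_1+Z_2\big)\le\frac{100\,\theta R}{2^jN^2}\min\Big\{1,\sum_tq_{t,j}\Big\}.$$

*Proof.* The distributions of $X_t^{(j)}$ and $X_t^{(j-1)}$ are mixtures with the same weights. A component is described by a *label* of one of two kinds.

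- The label is a cell of level $j-1$. The two conditional distributions are then the normalized active measure in that cell and its Gaussian quadrature.
- The label is a point drawn from the unchanged or frozen part. Both variables then equal that point.

Given the labels, each pair is $\ell_{j-1}$-regular and has three matched moments.

First let $j=L+1$. The conditional distance is zero unless some label is a cell, which has probability at most $\min\{1,\sum\|\alpha_t\|\}$. In that case Lemma 3.5 bounds it by

$$\frac92\ell_L\theta=\frac{9\theta R}{2^{L+1}N^2}.$$

This proves the claim for $j=L+1$.

Now let $j\le L$, and write $h=\ell_j$, $k=k_j$ and $q_t=q_{t,j}$. After the freeze at level $j$, each cell of that level has active mass at most $q_t/k$. A cell of level $j-1$ therefore has width $4h$ and active mass at most $4q_t/k$. By Lemma 3.1,

$$d(X_t^{(j)},X_t^{(j-1)})\le4hq_t/k,\tag{4}$$

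and the difference of the loss functions vanishes outside $J_t$.

If $q_t>0$, normalize each of the $k$ pieces frozen at level $j$, and let $\eta_t$ be their average. It gives mass $1/k$ to each of $k$ distinct cells of width $h$. Moreover, $q_t\eta_t$ is dominated by the frozen measure.

We may therefore refine the mixtures as follows. Independently *mark* period $t$ with probability $q_t$. In a marked period, both variables have distribution $\eta_t$. In an unmarked period, a label is drawn from the remainder of the mixture. Let $A$ be the set of marked periods, $w(A)$ its probability, and $K=|A|$.

**At least two marks.** Fix $A$ with $|A|\ge2$. Let $Y_1,Y_2$ be the variables of the first two marked periods. Condition on the other marked values and on the labels of all unmarked periods. Put $U_i=Y_i+Z_i$.

Let $I$ be a closed interval of width $4h$. The event $U_i\in I$ forces $Z_i$ into an interval of width $R+4h\le2R$. Given $Z_i$, it forces $Y_i$ into an interval that meets at most five cells of width $h$. Thus

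$$Q(U_i,4h)\le5\theta/k.$$

By Lemma 3.5, the conditional distance is at most $90h\theta/k$.

**At most one mark.** Fix $A$ with $|A|\le1$ and $w(A)>0$, and condition only on $A$. By (4), the two distributions of an unmarked period are at distance at most $4hq_t/(k(1-q_t))$. Replacing these periods one at a time and using Lemma 3.2 bounds the conditional distance by

$$\frac{4h\theta}k\sum_{t\notin A}\frac{q_t}{1-q_t}.$$

Since $w(A)\,q_t/(1-q_t)=w(A\cup\{t\})$, these sets $A$ together contribute at most

$$\frac{4h\theta}k\big(P(K=1)+2P(K=2)\big).$$

Adding the two cases, the distance is at most $98(h\theta/k)P(K\ge1)$. Finally, $h/k=R/(2^jN^2)$ and $P(K\ge1)\le\min\{1,\sum q_t\}$. ∎

Summing over $j$ and applying Lemma 3.6 gives the following result.

**Corollary 4.3.** If the $X_t$ are $W$-regular and $R\ge W$, then

$$d(S_T,S^{(0)})\le\frac{100R}{N^2}\,\min\Big\{1,\sum_t\|\alpha_t\|\Big\}\min\Big\{1,\frac{12R}\sigma\Big\}.$$

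### 4.2. Proof of Theorem 4.1

We may assume $\sigma>0$, since otherwise $e_T=0$. The first two bounds are Corollary 4.3 with $\lambda_t=0$ and $R=W$.

For the third, put $x=12\sigma/W$. We claim that, for $1\le j\le L+1$,

$$d(S^{(j)},S^{(j-1)})\le\frac{100W}{N^2}\min\{2^{-j},4^jx\}.\tag{5}$$

The first term comes from Proposition 4.2. With $k=N/2^j$, the second asserts that the distance is at most $1200\sigma/k^2$.

If $k\le2$, this follows from Lemma 3.1, which bounds the distance by $\sigma/2$. Suppose that $k\ge4$. The interval of radius $kh/8$ around $\mathbb EX_t$ meets at most $k/4+1\le k/2$ cells of width $h=\ell_j$. At least half of $\eta_t$ lies outside it, so

$$\operatorname{Var}X_t\ge q_{t,j}(kh)^2/128 .$$

Hence $\min\{1,\sum_tq_{t,j}\}\le(\sum_tq_{t,j})^{1/2}\le12\sigma/(kh)$, and Proposition 4.2 gives (5).

Split the sum of (5) according to whether $2^{-j}\le x^{1/3}$. The two geometric series give

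$$\sum_j\min\{2^{-j},4^jx\}\le\Big(2+\frac43\Big)x^{1/3}\le8\Big(\frac\sigma W\Big)^{1/3}.\qquad∎$$

### 4.3. Unbounded Distributions

The width can be replaced by a moment ratio, at the cost of slower decay in $\sigma$.

**Theorem 4.4.** Let $r>4$, $0\le\gamma<1-4/r$ and $N=2^L$. Suppose that the independent variables $X_t$ satisfy

$$\mathbb E|X_t-\mathbb EX_t|^r\le W^{r-2}\operatorname{Var}X_t<\infty.$$

Then there are variables $\tilde X_t$ with fewer than $8N$ values, each constructed from the distribution of $X_t$ and $(W,r,\gamma,N)$ alone, such that for every $T$,

$$e_T\le C_{r,\gamma}\,\frac W{N^2}\min\Big\{1,\frac W\sigma\Big\}^{\gamma}.$$

*Proof.* Center the variables and scale so that $W=1$. They are $1$-regular by Hölder's inequality. Put $\tau=\max\{1,\sigma\}$, and define $b>1$ by $b^{r(1-\gamma)-4}=64$.

Let shell $0$ be $\{|x|\le1\}$, and let shell $g$ be $\{b^{g-1}<|x|\le b^g\}$ for $1\le g\le L$. Apply Algorithm 1 to the part of the original distribution in shell $g$, using the interval $[-b^g,b^g]$ and the parameter $N/2^g$. Apply $G$ to the remaining tail $\{|x|>B\}$, where $B=b^L$. The result has fewer than $8N$ atoms. Every step preserves three moments and $1$-regularity.

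Suppose first that $\tau^{1-\gamma}>N^2$. Lemmas 3.5 and 3.6, applied directly to $X_t$ and $\tilde X_t$, give

$$e_T\le54/\sigma\le54\,\tau^{-\gamma}/N^2.$$

Now suppose that $\tau^{1-\gamma}\le N^2$. Let $\Lambda_g$ be the mass of shell $g$, summed over the periods. Then

$$\min\{1,\Lambda_g\}\le\big(\tau^2b^{-r(g-1)}\big)^{(1-\gamma)/2}.$$

This follows from Markov's inequality for $g\ge1$ and is trivial for $g=0$. By Corollary 4.3, processing shell $g$ costs at most

$$\frac{200\,b^g4^g}{N^2}\,\big(\tau^2b^{-r(g-1)}\big)^{(1-\gamma)/2}\,\frac{24\,b^g}\tau\le4800\,b^{r/2}\,\frac{2^{-g}\tau^{-\gamma}}{N^2}.$$

These bounds are summable over $g$.

The tail of $X_t$ has mass at most $\sigma_t^2B^{-r}$ and second moment at most $\sigma_t^2B^{2-r}$. By Lemmas 3.1 and 3.2, replacing all the tails costs at most $\frac12\tau^2B^{1-r}$. Since $(r-1)(1-\gamma)\ge r(1-\gamma)-4$, we have

$$B^{r-1}\ge N^{6/(1-\gamma)}\ge N^2\tau^{2+\gamma}.$$

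Thus the tails cost at most $\tau^{-\gamma}/N^2$. ∎

## 5. Lower Bounds of the Breakpoints

We return to variables confined to intervals of width $W$. Table 1 combines the preceding upper bounds with the lower bounds of this section.

| Approximation | Worst-case error | Breakpoints per period |
|---|---|---|
| Conditional expectations, horizon $T$ | $\sqrt T\,W/n^2$ | $T^{1/4}\sqrt{W/\epsilon}$ |
| Best rule, all horizons | $W/n^2$ | $\sqrt{W/\epsilon}$ |
| Best rule, standard deviation of order $\sigma\ge W$ | $W^2/(\sigma n^2)$ | $W/\sqrt{\sigma\epsilon}$ |

*Table 1: Optimal orders up to absolute constants, for $n\ge4$ and sufficiently small target error $\epsilon$.*

### 5.1. One-Sided Approximations

Errors of the same sign cannot cancel. The following bound applies to conditional expectations over any partition, and also to linear interpolation of $f_{X_t}$ on $[0,W]$.

**Theorem 5.1.** Let $X_1,\dots,X_T$ be uniform on $[0,W]$. Let each $\tilde X_t$ have mean $W/2$ and at most $n$ values, all in $[0,W]$. Suppose that $f_{\tilde X_t}\ge f_{X_t}$ for every $t$, or that $f_{\tilde X_t}\le f_{X_t}$ for every $t$. Then

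$$e_T\ge\frac{\sqrt T\,W}{42(n+1)^2}.$$

*Proof.* The function $D_t$ in (1) vanishes outside $[0,W]$. The values of $\tilde X_t$ divide this interval into at most $n+1$ pieces. On each piece, $D_t$ is quadratic with second derivative $1/W$.

On a piece of width $\ell$, we have $\int|D_t|\ge\ell^3/(24W)$. This follows from the error formula for the midpoint rule when $D_t\ge0$, and from that for the trapezoidal rule when $D_t\le0$. Convexity of $\ell^3$ gives

$$\int|D_t|\ge\frac{W^2}{24(n+1)^2}.$$

All terms in (1) have the same sign. Thus $D=|f_{\tilde S_T}-f_{S_T}|$ satisfies

$$D(s)=\sum_t\mathbb E|D_t(s-H_t)|,\qquad\int D\ge\frac{TW^2}{24(n+1)^2}.$$

The probability density $D/\int D$ is a mixture of distributions of sums $H_t+V_t$, where $V_t\in[0,W]$. Each $H_t$ has mean $(T-1)W/2$ and variance at most $(T-1)W^2/4$. The second moment of the mixture about $TW/2$ is therefore at most $TW^2/4$.

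A probability density bounded by $b$ has second moment at least $1/(12b^2)$ about any point. It follows that

$$e_T=\sup D\ge\frac{\int D}{W\sqrt{3T}},$$

and the claim follows from $24\sqrt3<42$. ∎

### 5.2. Arbitrary Approximations

We first record the error forced by an interval with few breakpoints.

**Lemma 5.2.** Let $I$ be an open interval of width $W$. Suppose that, on $I$, the distribution of $U$ dominates $b\,dx$ and the distribution of $V$ is carried by at most $n$ points. Then

$$d(U,V)\ge\frac{bW^2}{16(n+1)^2}.$$

*Proof.* The function $f_V$ is affine on some subinterval of width $\ell=W/(n+1)$. At its midpoint, $f_U$ exceeds the average of its endpoint values by at least $b\ell^2/8$. Hence $2d(U,V)\ge b\ell^2/8$. ∎

**Theorem 5.3.** Let $X_1,\dots,X_{T-1}$ be uniform on $\{0,W\}$, and let $X_T$ be uniform on $[0,W]$. Let $\tilde X_1,\dots,\tilde X_T$ be any independent variables such that $\tilde X_T$ has at most $n$ values. Then, with $e_0=0$,

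$$e_{T-1}+e_T\ge\frac W{16(n+1)^2\sqrt{2T}}.$$

In particular, if $T\ge2$, one of the horizons $T-1$ and $T$ has error at least

$$\frac{W^2}{128(n+1)^2\sigma},$$

where $\sigma\in[W\sqrt{T/8},\,W\sqrt T/2]$ is the standard deviation at that horizon.

*Proof.* Let $V=S_{T-1}+\tilde X_T$. By Lemma 3.2,

$$d(S_T,V)\le d(S_T,\tilde S_T)+d(\tilde S_T,V)\le e_T+e_{T-1}.$$

The values of $V$ lie in at most $n$ residue classes modulo $W$. Thus $V$ has at most $n$ values in any open interval of width $W$.

The largest atom of the binomial variable $S_{T-1}/W$ has mass at least $1/\sqrt{2T}$. This follows from the standard bound $4^{-k}\binom{2k}k\ge1/(2\sqrt k)$ for $k\ge1$. Hence $S_T$ has density at least $1/(W\sqrt{2T})$ on some interval of width $W$, and Lemma 5.2 gives the first claim.

For $T\ge2$, the two variances are $(T-1)W^2/4$ and $(T-1)W^2/4+W^2/12$. Both lie between $TW^2/8$ and $TW^2/4$, which gives the second claim. ∎

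A rule uses the same variables at both horizons, so Theorem 5.3 applies to every rule. It even allows the variables to be chosen jointly, provided that both horizons are evaluated.

## 6. Examples and Application

### 6.1. Two Simpler Methods

We show that adding Gaussian quadrature to either of two familiar partitions does not give the guarantees of Theorem 4.1.

**Equally spaced cells.** Apply $G$ in each of $N$ cells of width $W/N$. If $X_1$ is uniform on one cell, Lemma 5.2 gives $e_1\ge W/(144N)$. The error is thus of order at least $W/N$.

**Cells chosen by the one-period error.** Apply $G$ in the cells produced by Algorithm $B_{\mathrm{exact}}$ of Takazawa (2023) with a fixed tolerance $\epsilon>0$. Let each $X_t$ be zero with probability $1-1/T$ and uniform on $(0,W)$ otherwise. A single cell has error at most $W/(2T)$, so the support is not divided when $T$ is large.

For variance $v$ and third central moment $m_3$, the two quadrature nodes are at distance $\sqrt{(m_3/v)^2+4v}$. Here this distance tends to $3W/4$. For large $T$, the sum $\tilde S_T$ therefore has at most two values in $(0,W)$.

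On the other hand, exactly one summand of $S_T$ is nonzero with probability greater than $1/3$. Lemma 5.2 with $b=1/(3W)$ gives $e_T\ge W/432$, however small $\epsilon$ is.

### 6.2. Shortfall in a Capacitated System

Consider a base-stock policy with production capacity $c$ per period. The shortfall of the inventory below its target follows the recursion

$$M_0=0,\qquad M_t=\max\{0,M_{t-1}+X_t-c\};$$

see Tayur (1993). Define $\tilde M_t$ in the same way from the $\tilde X_t$. The shortfall becomes large as capacity approaches mean demand, but the approximation error stays bounded.

**Corollary 6.1.** Let the $X_t$ be independent and identically distributed in an interval of width $W$. Let the $\tilde X_t$ be independent copies of the output of Algorithm 1. Then, for every $c$ and $T$,

$$d(M_T,\tilde M_T)\le5200\,W/N^2.$$

*Proof.* Reversing the order of the summands shows that $M_T$ has the distribution of $\max_{0\le t\le T}(S_t-ct)$. Spitzer's identity (Spitzer, 1956) states that, for $|z|<1$,

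$$\sum_{T\ge0}z^T\,\mathbb E\exp(iuM_T)=\exp\Big(\sum_{t\ge1}\frac{z^t}t\,\mathbb E\exp\big(iu(S_t-ct)_+\big)\Big).$$

Comparing coefficients gives the following representation of $M_T$. Choose a uniform permutation of $T$ objects, and add an independent copy of $(S_t-ct)_+$ for each cycle of length $t$. The same representation holds for $\tilde M_T$. For $t\le T$, the expected number of cycles of length $t$ is $1/t$.

We have $\min(s,y_+)=\min(s,y)-\min(0,y)$ for $s\ge0$, and $\min(s,y_+)=s$ for $s<0$. Thus $(S_t-ct)_+$ and $(\tilde S_t-ct)_+$ are at distance at most $2e_t$. By Lemma 3.2,

$$d(M_T,\tilde M_T)\le2\sum_{t\le T}\frac{e_t}t.$$

We may assume $a=\sigma_1/W>0$. Put $g(y)=\min\{1,12/y,8y^{1/3}\}$. Theorem 4.1 gives $e_t\le100\,WN^{-2}g(a\sqrt t)$. Since $g(a\sqrt t)/t$ is decreasing in $t$,

$$\sum_{t\ge1}\frac{g(a\sqrt t)}t\le2\int_0^\infty\frac{g(y)}y\,dy=2(4+\ln6144)<26.\qquad∎$$

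## 7. Conclusions

We determined how the trade-off between error and breakpoints extends to sums of independent bounded variables. Conditional expectations need a factor of order $T^{1/4}$ more breakpoints per period in the worst case. Algorithm 1 removes this factor and attains error $O(W^2/(\sigma n^2))$ for $\sigma\ge W$, which is the optimal order among rules.

Our constants are much larger than the one-period constants, and we have not tested the algorithm numerically. It remains open whether the lower bound for large $\sigma$ also holds for identically distributed summands, and how far the moment condition in Theorem 4.4 can be weakened.

## Appendix A. Proofs

**Lemma A.1.** Let $X$ have finite standard deviation $\sigma_X$, and let $m\ge1$ be an integer. There is a partition of $\mathbb R$ into at most $4m$ intervals whose conditional expectation $\tilde X$ satisfies

$$d(X,\tilde X)\le\pi\sigma_X/m^2.$$

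*Proof.* The case $\sigma_X=0$ is trivial. Otherwise normalize $X$ to have mean zero and variance one, and let $\mu$ be its distribution.

The measure $\omega(dx)=(1+x^2)\mu(dx)$ has mass $2$. Choose quantiles $y_1,\dots,y_{m-1}$ of $\omega$ so that every interval containing none of them has $\omega$-mass at most $2/m$. Put $\delta=1/m^2$. Cut the line at the points $y_i$ and $y_i-\delta$, and at $\tan(\pi j/(2m))$ for the integers $|j|<m$. This gives at most $4m-2$ cells, taken open on the left.

By Lemma 3.1, it suffices to bound the error in each cell. A cell containing some $y_i$ has width at most $\delta$, so its error is at most $\delta/4$.

Any other cell $I$ satisfies $\omega(I)\le2/m$ and lies on one side of zero. Let $a$ be its endpoint nearest to zero. For $x\in I$,

$$|x-a|\le(1+x^2)\,|\arctan x-\arctan a|\le(1+x^2)\frac\pi{2m}.$$

By the formulas in the proof of Lemma 3.1, the error in $I$ is at most

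$$\int_I|x-a|\,d\mu\le\frac\pi{2m}\,\omega(I)\le\frac\pi{m^2}.\qquad∎$$
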